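# Dense Rows at Additive Cost: A Preconditioner for Interior-Point Systems with Network Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the saddle point systems of interior point methods when the constraint matrix has $r$ arbitrary rows and the rest of the problem has network structure. This means either a diagonal (1,1) block and at most two nonzeros per column in the remaining constraints, or a diagonally dominant (1,1) block and at most two nonzeros per remaining row. We prove that a nonsingular system of this kind, of input size $\nu$, can be solved by a randomized algorithm in $\tilde O(\nu+r^\omega)$ operations of exact arithmetic. Here $\omega$ is the exponent of matrix multiplication, and $\tilde O$ hides polylogarithmic factors in the size, the condition number and the accuracy. Standard techniques need one sparse solve for each dense row. The proof rests on a rounding theorem, valid for all matrices, which sends all but $r\cdot\mathrm{polylog}(\nu)$ diagonal weights to zero or infinity while nearly preserving the Schur complement of the dense rows.

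## 1 Introduction

Most of the work of an interior point method goes into its linear systems, and a few long rows in the constraint matrix can decide how expensive these are. Budget constraints, resource limits and prescribed averages all produce such rows, often in problems that would be easy without them.

Consider the convex quadratic program

$$\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad a_i^Tx=b_i\ \text{ or }\ a_i^Tx\ge b_i,\quad i=1,\dots,m,$$

with bounds on some variables. Linear programming is the case $H=0$. Each step of a primal-dual method solves systems with

$$\mathcal A=\begin{pmatrix}G&A^T\\A&-R\end{pmatrix}.\tag{1}$$

The block $G$ is $H$ plus a nonnegative diagonal matrix. The matrix $R$ is diagonal, and $R_{ii}$ is zero for an equality and the ratio of slack to multiplier for an inequality.

For $R=0$, Rees and Greif [17] studied the augmentation preconditioner $\operatorname{diag}(G+A^TW^{-1}A,\,W)$, whose eigenvalue clustering improves as $G$ becomes more singular. They identified the choice of $W$ and the cost of the inner solve as the critical issues. They also showed that one dense row can be left out of the augmentation at the price of one copy of each clustered eigenvalue. With $r$ dense rows, that argument leaves on the order of $r$ further eigenvalues uncontrolled.

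Other treatments of dense rows and columns have a similar cost. Schur complement methods [2, 18] perform one sparse solve per row, and low rank modifications of a preconditioner [3] allow one further iteration per row. Either way, the cost of the sparse part is multiplied by $r$. In this paper we ask whether the two costs can be added instead.

Write

$$A=\begin{pmatrix}N\\B\end{pmatrix},$$

where the $r$ rows of $B$ are arbitrary. We call them dense, whatever their number of nonzeros. We assume one of the following.

- **(L)** $G$ is diagonal, and each column of $N$ has at most two nonzeros.
- **(Q)** $G=F_0^TF_0$ for a given $F_0$, and each row of $F_0$ and of $N$ has at most two nonzeros.

Case (L) contains network and generalized network flow problems with side constraints. Case (Q) contains all quadratic programs with a diagonally dominant Hessian, since $F_0$ can then be read off from $G$, and $N$ may be empty.

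Let $\nu$ be the total number of rows, columns and nonzeros of the data. For $r=0$, the solvers of Spielman and Teng [20] and of Daitch and Spielman [6] take $\tilde O(\nu)$ operations. For diagonal $G$ and empty $N$, sketching and row sampling [5, 14] take $\tilde O(\nu+r^\omega)$. The combinations of the two that we know of spend a solve on each dense row; see [16] for a recent instance of rank two. With sparsification and sketching, this costs $\tilde O(\nu+rn+r^\omega)$.

We remove the term $rn$. Under (L) or (Q), a nonsingular system (1) can be solved with high probability in $\tilde O(\nu+r^\omega)$ operations of exact arithmetic, with polylogarithmic dependence on the condition number and the accuracy. Moreover, $r$ can be replaced by an effective number $d\le r$ that discounts inactive inequalities. For $R=0$ we also obtain a weight matrix for which the row removal preconditioner has eigenvalue bounds that are absolute constants.

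The method takes the observation of [17], that singularity helps, one step further by creating the singularity on purpose. A random process drives almost all diagonal weights to zero or infinity, while the Schur complement of the dense rows barely moves. Under (L) or (Q), the limiting problem collapses to dimension $\tilde O(r)$.

The closest earlier work is that of Li and Schild [13]. They proved that a graph has a small reweighted minor that approximately preserves the Laplacian pseudoinverse on any given low-dimensional subspace. Their fast construction concerns subspaces supported on a set of terminal vertices, as do those of [8, 12], and a single dense row can make every vertex a terminal. From [13] we take the idea of a matrix martingale that alters only edges of low energy. Our process moves all such weights at once in small steps, in the manner of Eldan's stochastic localization [7]. It needs no graph structure and accepts an arbitrary $B$. We also use the estimation technique of [19] and the continuation idea of [11, 14].

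Section 2 proves the rounding theorem. Section 3 constructs the preconditioner and the solver and bounds their cost. Section 4 discusses examples and limitations, and Section 5 concludes.

## 2 The Rounding Approach

In this section $F$ is any $q\times n$ matrix of full column rank, with rows $f_e^T$, and $C$ is any $r\times n$ matrix. For positive weights $w\in\mathbb R^q$ put

$$L(w)=\sum_e w_ef_ef_e^T,\qquad S(w)=I+CL(w)^{-1}C^T,\qquad S=S(\mathbf 1).$$

With $\Phi=\operatorname{diag}(w)^{1/2}F$, define

$$P=\Phi L(w)^{-1}\Phi^T,\qquad U=\Phi L(w)^{-1}C^TS^{-1/2},\qquad X=S^{-1/2}S(w)S^{-1/2}.$$

Then $P$ is an orthogonal projection and $U^TU\preceq X$. Let $u_e^T$ be row $e$ of $U$, and set

$$\ell_e=P_{ee},\qquad g_e=\sqrt{\ell_e(1-\ell_e)}.$$

Since $P^2=P$, the number $g_e$ is the norm of the off-diagonal part of column $e$ of $P$. Our aim is to make $g_e$ and $\|u_e\|$ negligible for most $e$, while keeping $X$ close to $I$. All implied constants in this section are absolute.

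### 2.1 A Single Reweighting Step

Multiply the weights by the entries of a positive diagonal matrix $I+\Delta$, and mark the new quantities by primes. The matrix $I+P\Delta$ has determinant $\det L(w')/\det L(w)>0$, so we may define the symmetric matrix

$$\Gamma=\Delta(I+P\Delta)^{-1}.$$

The Woodbury formula reads

$$L(w')^{-1}=L(w)^{-1}-L(w)^{-1}\Phi^T\Gamma\Phi L(w)^{-1},\tag{2}$$

and therefore

$$\begin{aligned}X'&=X-U^T\Gamma U,\\ U'&=(I+\Delta)^{1/2}(U-P\Gamma U),\\ P'&=(I+\Delta)^{1/2}(P-P\Gamma P)(I+\Delta)^{1/2}.\end{aligned}\tag{3}$$

Fix a set $J$ of indices and numbers $\hat\ell_e\in[0,1]$ with $|\hat\ell_e-\ell_e|\le\delta$. With independent uniform signs $\xi_e$, take

$$\Delta_{ee}=\delta\xi_e+\delta^2\hat\ell_e\quad(e\in J),\qquad\Delta_{ee}=0\quad(e\notin J).\tag{4}$$

Let $\Xi$ be diagonal, with entries $\xi_e$ on $J$ and zero elsewhere.

**Lemma 1.** *For $\delta$ below an absolute constant, the step (4) satisfies*

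$$\|\Gamma\|\le2\delta,\qquad\|\Gamma-\delta\Xi\|=O(\delta^2),\qquad\|\mathbb E\,\Gamma\|=O(\delta^3).\tag{5}$$

*Moreover, with $\theta=1-\delta^2/10$, every $e\in J$ satisfies*

$$\mathbb E\,g_e'\le\theta g_e,\qquad\mathbb E\,\|u_e'\|\le\theta\|u_e\|+2\delta g_e\|U\|.\tag{6}$$

*Proof.* We have $\Gamma=\Delta-\Delta P\Delta+O(\delta^3)$ in the spectral norm, which gives the first two bounds in (5). Also

$$\mathbb E[\Delta P\Delta]=\delta^2\,\mathbb E[\Xi P\Xi]+O(\delta^3),$$

and $\mathbb E[\Xi P\Xi]$ is diagonal, with entries $\ell_e$ on $J$ and zero elsewhere. This cancels $\mathbb E\Delta$ up to $O(\delta^3)$, which proves (5).

For (6), first update all weights except $w_e$, and mark the results by a circle. The matrix $\Gamma^\circ$ satisfies (5) for the set $J\setminus\{e\}$, and its row and column $e$ vanish. Let $p$ be column $e$ of $P$ with entry $e$ set to zero, so that $\|p\|=g_e$. By (3),

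$$\ell^\circ=\ell_e-p^T\Gamma^\circ p,\qquad u^\circ=u_e-U^T\Gamma^\circ p.$$

It follows that

$$|\ell^\circ-\ell_e|\le\delta,\qquad|\mathbb E\ell^\circ-\ell_e|=O(\delta^3)g_e^2,\qquad\|u^\circ\|\le\|u_e\|+2\delta g_e\|U\|.$$

On $[0,1]$ the function $\sqrt{\ell(1-\ell)}$ is concave and $\ell(1-\ell)$ is 1-Lipschitz. Hence Jensen's inequality gives $\mathbb Eg^\circ\le(1+O(\delta^3))g_e$.

Now multiply $w_e$ by $1+s$, where $s=\Delta_{ee}$. By (3),

$$\ell_e'=\frac{(1+s)\ell^\circ}{1+s\ell^\circ},\qquad1-\ell_e'=\frac{1-\ell^\circ}{1+s\ell^\circ},\qquad u_e'=\frac{\sqrt{1+s}}{1+s\ell^\circ}\,u^\circ.$$

Thus $g^\circ$ and $u^\circ$ are multiplied by the same factor,

$$\phi=\frac{\sqrt{1+s}}{1+s\ell^\circ}=1+\left(\tfrac12-\ell^\circ\right)s+\left((\ell^\circ)^2-\tfrac12\ell^\circ-\tfrac18\right)s^2+O(\delta^3).$$

Condition on all signs other than $\xi_e$. Then $\mathbb Es=\delta^2\ell^\circ+O(\delta^3)$ and $\mathbb Es^2=\delta^2+O(\delta^4)$. The terms containing $\ell^\circ$ cancel, and

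$$\mathbb E\phi=1-\delta^2/8+O(\delta^3).$$

Combining the two stages proves (6). □

The decay rate in (6) does not depend on the matrix. The drift in $X$ is of order $\delta^3$, so it accumulates more slowly than the decay.

### 2.2 Driving the Weights to Zero and Infinity

Let $h\ge q+r$ be at least a sufficiently large absolute constant. We use two standard facts.

The first is the Johnson–Lindenstrauss lemma for sign vectors [1]. Let a matrix have at most $h$ rows, and let $0<\eta\le1/2$. Multiply it by $O(\eta^{-2}\log h)$ independent random sign vectors. With probability at least $1-h^{-14}$, the mean square of the results in each row is within a factor $1\pm\eta$ of the squared norm of that row.

The second is the matrix Freedman inequality [21]. Let a martingale of symmetric $k\times k$ matrices start at zero. Suppose its increments have norm at most $\beta$, and the sum of their conditional second moments has norm at most $v$. Then its norm ever reaches $\tau$ with probability at most

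$$2k\exp\left(-\frac{\tau^2/2}{v+\beta\tau/3}\right).\tag{7}$$

For a small absolute constant $c_0$, set

$$\delta=c_0/\log h,\qquad T=\lceil200\,\delta^{-2}\log h\rceil.$$

The procedure starts from $w=\mathbf 1$ and $J=\{1,\dots,q\}$. At each time $t=0,\dots,T-1$ it does the following.

1. Compute estimates $\hat\ell_e\in[0,1]$ and $\hat u_e$ such that
$$|\hat\ell_e-\ell_e|\le\delta,\qquad\tfrac14\|u_e\|-\tfrac{\delta}{100}\le\hat u_e\le4\|u_e\|+\tfrac{\delta}{100}.\tag{8}$$
2. Remove from $J$, permanently, every $e$ with $\hat u_e>\delta/5$.
3. Apply the step (4).

At time $T$ it computes the estimates once more. It returns the final weights and the sets

$$J_\infty=\{e\in J:\hat\ell_e>\tfrac12\},\qquad J_0=J\setminus J_\infty,\qquad K=\{1,\dots,q\}\setminus J.$$

We now regard the weights on $J_0$ as zero and those on $J_\infty$ as infinite. Write $F_{J_\infty}$ and $F_K$ for the corresponding sets of rows, and let the columns of $Q$ be a basis of $\ker F_{J_\infty}$. The rounded Schur complement is

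$$\tilde S=I+CQ\,(Q^TL_KQ)^{-1}Q^TC^T,\qquad L_K=\sum_{e\in K}w_ef_ef_e^T.\tag{9}$$

**Theorem 1.** *Suppose we are given the Cholesky factor of a matrix $\hat S$ with $S/8\preceq\hat S\preceq8S$. With probability at least $1-h^{-10}$:*

1. *$|K|=O(r\log^5h)$;*
2. *$Q^TL_KQ$ is positive definite, so $Q$ has at most $|K|$ columns;*
3. *$\frac34S\preceq\tilde S\preceq\frac54S$.*

*The procedure uses $O(\log^6h)$ solves with matrices $L(w)$, where $|\log w_e|=O(\log^2h)$, each to relative error $h^{-2}$ in the energy norm. It also uses $O(\log^6h)$ products with $F$, $F^T$ and $C^T$, and $O((q+r^2)\log^6h)$ further operations.*

*Proof.* **The estimates.** Suppose that $\|X-I\|\le1/8$ at the current time, so that $\|U\|^2\le9/8$. Write $\hat S=YY^T$ and $\hat U=\Phi L(w)^{-1}C^TY^{-T}$. The squared row norms of $\hat U$ are within a factor 8 of those of $U$, and $\|\hat U\|\le3$. The squared row norms of $P$ are the numbers $\ell_e$.

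Apply the Johnson–Lindenstrauss lemma to $P$ with $\eta=\delta/2$, and to $\hat U$ with $\eta=1/2$. This takes $O(\log^3h)$ products, each needing one solve. An inexact solve changes a product by at most $h^{-2}$ times its norm, hence by at most $3h^{-3/2}\le\delta/100$. After clipping $\hat\ell_e$ to $[0,1]$, we obtain (8) with conditional probability at least $1-h^{-13}$. The operation counts follow from $T=O(\log^3h)$, and $|\log w_e|\le2\delta T=O(\log^2h)$.

Call a time *regular* if $\|X-I\|\le1/8$ and (8) holds at that time and at all earlier times. Regularity is decided before the signs of that time are drawn. At a regular time, an index that stays in $J$ has $\|u_e\|\le\delta$, and an index that leaves $J$ has $\|u_e\|\ge\delta/25$.

**The Schur complement barely moves.** Put $\Gamma_2=\Gamma-\delta\Xi$. By (3), with expectations conditional on the past,

$$X-X'=\delta\sum_{e\in J}\xi_eu_eu_e^T+U^T(\Gamma_2-\mathbb E\Gamma_2)U+U^T(\mathbb E\Gamma)U.$$

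Sum each of the three terms over the regular times.

The first sum is a martingale when the signs are revealed one at a time. Its increments have norm at most $\delta^3$. Their second moments within one step add up to

$$\delta^2\sum_{e\in J}\|u_e\|^2u_eu_e^T\preceq\delta^4U^TU.$$

The second sum is a martingale with one increment per step, of norm $O(\delta^2)$ by (5). So (7) applies to both, with

$$\beta=O(c_0^2/\log^2h),\qquad v=O(T\delta^4)=O(c_0^2/\log h).$$

The third sum has norm $O(T\delta^3)=O(c_0)$.

If $c_0$ is small enough, all three sums stay below $1/32$ in norm, except with probability $h^{-13}$. Then $\|X-I\|\le3/32$ up to and including the first irregular time. Such a time can therefore arise only from a failure of (8). Hence all times $0,\dots,T$ are regular, except with probability $(T+2)h^{-13}$.

At a regular time $\sum_e\|u_e\|^2\le9r/8$, so $O(r/\delta^2)$ indices leave $J$. Summing over time proves the first assertion.

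**The remaining indices decouple.** Fix $e$. Let $\mathcal E_t$ be the event that all times before $t$ were regular and that $e$ took part in all those steps. Let $\alpha_t$ and $\beta_t$ be the expectations of $g_e\mathbf 1_{\mathcal E_t}$ and $\|u_e\|\mathbf 1_{\mathcal E_t}$ at time $t$. The event $\mathcal E_{t+1}\subseteq\mathcal E_t$ is decided before the signs of time $t$ are drawn, so (6) gives

$$\alpha_{t+1}\le\theta\alpha_t,\qquad\beta_{t+1}\le\theta\beta_t+3\delta\alpha_t.$$

We have $\alpha_0,\beta_0\le1$ and $\theta^T\le h^{-20}$. Therefore $\alpha_T\le h^{-20}$ and $\beta_T\le\theta^T+3\delta T\theta^{T-1}\le h^{-19}$. By Markov's inequality and a union bound, with probability at least $1-h^{-10}$ all times are regular and, at time $T$,

$$g_e\le h^{-2}\quad\text{and}\quad\|u_e\|\le h^{-2}\qquad\text{for all }e\in J.\tag{10}$$

**Passing to the limit.** By (8) and (10), $\ell_e$ is within $2h^{-4}$ of 1 on $J_\infty$ and of 0 on $J_0$. Let $\Lambda$ be the principal submatrix $P_{JJ}$ with 1 subtracted from each diagonal entry in $J_0$. By (10), its Frobenius distance from a diagonal matrix of signs is at most $1/2$. So $\|\Lambda^{-1}\|\le2$.

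For $0<\eta<1$, obtain $w^\eta$ by multiplying the weights on $J_0$ by $\eta$ and those on $J_\infty$ by $1/\eta$. The corresponding $\Gamma$ is supported on $J\times J$, where it equals $(\Delta_{JJ}^{-1}+P_{JJ})^{-1}$. This tends to $\Lambda^{-1}$ as $\eta\to0$. By (2), $L(w^\eta)^{-1}$ has a finite limit. By (3) and (10), the limit of $X$ differs from its value at time $T$ by at most

$$\|\Lambda^{-1}\|\sum_{e\in J}\|u_e\|^2\le2h^{-3}\le1/8.$$

Hence $\lim S(w^\eta)$ lies between $\frac34S$ and $\frac54S$.

It remains to identify this limit. A nonzero $x$ annihilated by $F_{J_\infty}$ and $F_K$ would give $x^TL(w^\eta)x\to0$, which contradicts the boundedness of the inverses. This proves the second assertion.

For any $b$, let $x_\eta=L(w^\eta)^{-1}b$ and $x=\lim x_\eta$. The energy $x_\eta^TL(w^\eta)x_\eta=b^Tx_\eta$ stays bounded, so $F_{J_\infty}x=0$. Letting $\eta\to0$ in $Q^TL(w^\eta)x_\eta=Q^Tb$ gives $Q^TL_Kx=Q^Tb$. Thus $x=Q(Q^TL_KQ)^{-1}Q^Tb$, and $\lim S(w^\eta)=\tilde S$. □

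No condition number appears in Theorem 1. Taking $\hat S=S$ shows that a rounding exists for every $F$ and $C$. We next show how to compute one without knowing $S$.

## 3 The Preconditioner and Its Computational Cost

From now on $\mathcal A$ is nonsingular, $G\succeq0$, $R\succeq0$ is diagonal, and (L) or (Q) holds for a given splitting of $A$. We scale so that $\|\mathcal A\|\le1$, and assume that a bound $\kappa\ge\max(2,\|\mathcal A^{-1}\|)$ is known. The target accuracy is $\epsilon\in(0,1/2]$.

We count exact real operations, including square roots and comparisons. The number $\omega>2$ is any exponent for which $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. The word "polylogarithmic" and the symbol $\tilde O$ refer to powers of $\log(\nu\kappa/\epsilon)$.

We take $h$ to be a large constant multiple of $\nu\kappa/\epsilon$. There will be polylogarithmically many randomized steps, each failing with probability $O(h^{-10})$. All of them therefore succeed with probability at least $1-1/\nu$, and the statements below hold with that probability.

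### 3.1 The Inner Iteration

Set

$$\gamma=\frac{\epsilon}{4\nu\kappa^2},\qquad W=R+\gamma I=\operatorname{diag}(W_N,W_B),\qquad L=G+\gamma I+N^TW_N^{-1}N.$$

The matrix $L$ is the augmented block with the dense rows removed. We can write

$$L=F^TF,\qquad F=\begin{pmatrix}D\\F_1\end{pmatrix},$$

with $D$ positive diagonal. In case (L), take $D=(G+\gamma I)^{1/2}$ and $F_1=W_N^{-1/2}N$, which has at most two nonzeros per column. In case (Q), take $D=\gamma^{1/2}I$ and let $F_1$ stack $F_0$ and $W_N^{-1/2}N$, so that it has at most two nonzeros per row.

Every matrix that we apply below has a norm whose logarithm is at most polylogarithmic. We say that a matrix *can be applied at cost $t$* if its product with any $b$ can be computed to error $\eta\|b\|$ in $\tilde O(t)$ operations, whenever $\log(1/\eta)$ is polylogarithmic. This property passes to sums and products of boundedly many matrices.

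It also passes through preconditioning. Suppose that $M_1,M_2\succ0$ satisfy $c^{-1}M_2\preceq M_1\preceq cM_2$ for a constant $c$, and that $M_1$ and $M_2^{-1}$ can be applied at cost $t$. The iteration

$$x\leftarrow x+c^{-1}M_2^{-1}(b-M_1x)\tag{11}$$

contracts the error in the $M_1$-norm by $1-c^{-2}$. The errors of the individual steps add up to a geometric series, so $M_1^{-1}$ can be applied at cost $t$. We will nest these rules only to a bounded depth.

We use the following theorem of Daitch and Spielman [6]. Let a positive definite matrix with nonpositive off-diagonal entries be given as the Gram matrix of $q$ rows with at most two nonzeros each, together with bounds on its extreme eigenvalues. Then a system with this matrix can be solved to relative energy error $\eta$ in expected time $q$ times a polylogarithm of $q$, $1/\eta$ and the ratio of those bounds. Truncating, checking the residual and repeating turns this into a high probability bound.

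**Lemma 2.** *If all $|\log w_e|$ are polylogarithmic, then $L(w)^{-1}$ can be applied at cost $\nu$.*

*Proof.* In case (Q) we use Gremban's doubling [9]. Give each variable $x_i$ a copy $x_i'$. Replace each weighted row $ax_i+bx_j$ with $ab>0$ by the two rows $ax_i-bx_j'$ and $ax_i'-bx_j$. Repeat every other row on the copies. The new Gram matrix has nonpositive off-diagonal entries, and the diagonal block bounds it from below. It maps $(x,-x)$ to $(L(w)x,-L(w)x)$, so [6] applies.

In case (L), $L(w)=D_1+F_1^TD_2F_1$ with $D_1$ and $D_2$ positive diagonal. The Woodbury formula reduces the task to a solve with $D_2^{-1}+F_1D_1^{-1}F_1^T$, which is of the type just treated. □

### 3.2 The Weight Matrix for the Dense Rows

Network structure is used a second time to evaluate (9).

**Lemma 3.** *Suppose $k=\dim\ker F_{J_\infty}\le|K|$, and let $C$ have $r$ rows and at most $\nu$ nonzeros. For some basis $Q$ of this kernel, $CQ$ and $F_KQ$ can be computed in $O(\nu+(r+|K|)^\omega)$ operations.*

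*Proof.* In case (Q), join two variables when they occur in a common row of $F_{J_\infty}$. On a connected component, the value of one variable determines all the others. Propagating along a spanning tree and testing the remaining equations yields at most one basis vector per component. Thus $Q$ has at most one nonzero per row, and both products can be formed directly.

In case (L), the range of $F$ is the kernel of $E=(F_1D^{-1},\,-I)$, which has at most two nonzeros per column. Delete the columns indexed by $J_\infty$. The resulting matrix has a kernel of dimension $k$. While it has a row with at most two nonzeros, eliminate that row as follows.

- A zero row is dropped.
- A row with one nonzero forces a variable to vanish, and that column is dropped too.
- A row $av_e+bv_f=0$ gives $v_f=-(a/b)v_e$, and the two columns are merged.

A merged column has at most two nonzeros, since each of its parents had at most one outside the eliminated row. Each elimination touches $O(1)$ entries and preserves the dimension of the kernel.

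At the end there are $m'$ rows and $q'$ columns, and every row has at least three nonzeros. Hence $3m'\le2q'$, and

$$k\ge q'-m'\ge q'/3.$$

A basis $V_2$ for the kernel of this final matrix costs $O(k^\omega)$ operations [10]. Undoing the substitutions in reverse order gives a $q\times q'$ matrix $V_1$, with at most one nonzero per row, such that $FQ=V_1V_2$. Then

$$CQ=\big((CD^{-1},\,0)V_1\big)V_2,\qquad F_KQ=(V_1)_KV_2,$$

and both products can be computed within the stated bound. □

**Theorem 2.** *Let $C$ have $r\le\nu$ rows and at most $\nu$ nonzeros, and let $\log(2+\|C\|_F)$ be polylogarithmic. Put $S=I+CL^{-1}C^T$. In $\tilde O(\nu+r^\omega)$ operations we can compute the Cholesky factor of a matrix $\tilde S$ with*

$$\tfrac34S\preceq\tilde S\preceq\tfrac54S.$$

*After that, $(L+C^TC)^{-1}$ can be applied at cost $\nu+r^2$.*

*Proof.* Let $S_j=I+4^{-j}CL^{-1}C^T$, and let $j_0\ge0$ be the least integer with $4^{j_0}\ge\|C\|_F^2/\gamma$. Since $L\succeq\gamma I$, we have $I\preceq S_{j_0}\preceq2I$.

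For $j=j_0,\dots,0$, apply Theorem 1 to $F$ and $2^{-j}C$, and form the resulting matrix $\tilde S_j$ by Lemma 3. At the first stage take $\hat S=I$. At later stages take $\hat S=\tilde S_{j+1}$, which is admissible because

$$\tfrac3{16}S_j\preceq\tfrac34S_{j+1}\preceq\tilde S_{j+1}\preceq\tfrac54S_j.$$

By Lemmas 2 and 3, each stage, including its Cholesky factorization, costs $\tilde O(\nu+r^\omega)$. There are polylogarithmically many stages, and we take $\tilde S=\tilde S_0$.

The matrix $S$ can be applied at cost $\nu$, so by (11), $S^{-1}$ can be applied at cost $\nu+r^2$. The last assertion follows from

$$(L+C^TC)^{-1}=L^{-1}-L^{-1}C^TS^{-1}CL^{-1}.\qquad\square$$

Suppose now that $R=0$, as in [17], and apply Theorem 2 with $C=\gamma^{-1/2}B$. Our preconditioner is

$$\mathcal M=\begin{pmatrix}G+\gamma I+\gamma^{-1}N^TN&0&0\\0&\gamma I&0\\0&0&\gamma\tilde S\end{pmatrix}.$$

Apart from the shift in the first block, it differs from the symmetric row removal scheme of [17] only in the weight given to the removed rows.

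**Theorem 3.** *Let $R=0$. The preconditioner $\mathcal M$ can be constructed, with its first block in factored form, in $\tilde O(\nu+r^\omega)$ operations. Its inverse can be applied at cost $\nu+r^2$. Every eigenvalue $\lambda$ of $\mathcal M^{-1}\mathcal A$ satisfies*

$$1/72\le|\lambda|\le3.$$

*Proof.* The costs follow from Lemma 2 and Theorem 2. Since $R=0$, the matrix $A$ has full row rank. For $g=(g_1,g_2)$, partitioned like the rows of $A$, define

$$\|g\|_*^2=\min\{x^TLx:Ax=g\}=g^T(AL^{-1}A^T)^{-1}g.$$

The first block $x$ of $\mathcal A^{-1}(0,g)$ satisfies $Ax=g$ and $\|x\|\le\kappa\|g\|$. Since $\|G+\gamma I\|\le2$ and $2\kappa^2\le\gamma^{-1}$,

$$\gamma^{-1}\|g_1\|^2\le\|g\|_*^2\le\gamma^{-1}\big(\|g\|^2+\|g_1\|^2\big).\tag{12}$$

Put $S_B=BL^{-1}B^T$ and $\alpha^2=\gamma^{-1}\|g_1\|^2$, and let

$$\beta^2=g_2^TS_B^{-1}g_2=\min_z\|(z,g_2)\|_*^2.$$

Then $\|g\|_*\ge\max(\alpha,\beta)$. By (12), the minimizing $z$ has $\gamma^{-1/2}\|z\|\le\beta$, and so

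$$\|g\|_*\le\beta+\|(g_1-z,0)\|_*\le(1+\sqrt2)\beta+\sqrt2\,\alpha.$$

Hence $\frac12(\alpha^2+\beta^2)\le\|g\|_*^2\le8(\alpha^2+\beta^2)$.

Taking $g_1=0$ in (12) shows that $S_B\succeq\gamma I$. Since $\gamma S=\gamma I+S_B$, we get $\frac34S_B\preceq\gamma\tilde S\preceq\frac52S_B$. With $\tilde W=\operatorname{diag}(\gamma I,\gamma\tilde S)$, these bounds combine to

$$\tfrac1{20}\tilde W\preceq AL^{-1}A^T\preceq\tfrac83\tilde W.$$

So the singular values of $\bar A=\tilde W^{-1/2}AL^{-1/2}$ lie in $[1/5,2]$.

The matrix $\bar G=L^{-1/2}GL^{-1/2}$ satisfies $0\preceq\bar G\preceq I$. If $Z$ is an orthonormal basis of $\ker A$, the leading block of $\mathcal A^{-1}$ is $Z(Z^TGZ)^{-1}Z^T$. Hence $x^TGx\ge\|x\|^2/\kappa\ge\gamma\|x\|^2$ on $\ker A$. It follows that $x^T\bar Gx\ge\frac12\|x\|^2$ on $\ker\bar A$.

We finish with Brezzi's argument [4]. The symmetric matrix $\mathcal M^{-1/2}\mathcal A\mathcal M^{-1/2}$ has blocks $\bar G$ and $\bar A$, so its norm is at most 3. Suppose that

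$$\bar Gx+\bar A^Ty=f,\qquad\bar Ax=g,\qquad\|(f,g)\|=1.$$

Split $x=x_0+x_1$ orthogonally, with $x_0\in\ker\bar A$. Then $\|x_1\|\le5$, and $\frac12\|x_0\|^2\le x_0^T(f-\bar Gx_1)$ gives $\|x_0\|\le12$. Thus $\|x\|\le13$ and $\|y\|\le5\cdot14=70$, so the inverse has norm at most 72. □

With exact applications of $\mathcal M^{-1}$, MINRES therefore reduces the preconditioned residual by a factor $\eta$ in $O(\log(1/\eta))$ iterations. The constant is the same for every interior point iterate and every number of removed rows.

### 3.3 Dealing with Inactive Rows

We return to general $R$. A dense inequality that is far from active should contribute little to the cost. Define

$$\rho_i=1+R_{ii}(\mathcal A^{-1})_{n+i,n+i},\qquad d=\sum_{i\text{ dense}}\rho_i.$$

**Theorem 4.** *We have $0\le\rho_i\le1$, and hence $d\le r$. Given $b$, we can compute a vector $z$ with*

$$\|z-\mathcal A^{-1}b\|\le\epsilon\|\mathcal A^{-1}b\|$$

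*in $\tilde O(\nu+d^\omega)$ operations. The algorithm need not know $d$. A further right-hand side costs $\tilde O(\nu+d^2)$.*

*Proof.* Let $\mathcal A_\gamma=\mathcal A+\gamma\operatorname{diag}(I,-I)$. Then

$$\|\mathcal A_\gamma^{-1}\|\le2\kappa,\qquad\|\mathcal A_\gamma^{-1}b-\mathcal A^{-1}b\|\le2\gamma\kappa\|\mathcal A^{-1}b\|.$$

Since $2\gamma\kappa\le\epsilon/2$ and $\|b\|\le\|\mathcal A^{-1}b\|$, it suffices to apply $\mathcal A_\gamma^{-1}$ with error $\frac\epsilon2\|b\|$. Eliminating the second block reduces this to a solve with the fully augmented matrix

$$M=G+\gamma I+A^TW^{-1}A=L+\bar B^T\bar B,\qquad\bar B=W_B^{-1/2}B.$$

Block inversion also gives

$$\rho_i^\gamma:=1+W_{ii}(\mathcal A_\gamma^{-1})_{n+i,n+i}=\frac{a_i^TM^{-1}a_i}{W_{ii}}\in[0,1].\tag{13}$$

This identity holds for every $\gamma>0$, and letting $\gamma\to0$ shows that $\rho_i\in[0,1]$. For our value of $\gamma$,

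$$|\rho_i^\gamma-\rho_i|\le2\gamma\kappa+2\gamma\kappa^2\le1/\nu.$$

So the numbers $\rho_i^\gamma$ of the dense rows sum to at most $d+1$.

Put $C_j=2^{-j}\bar B$ and $M_j=L+C_j^TC_j$. For each row $c_i^T$ of $C_j$, let $t_i=c_i^TM_j^{-1}c_i$. If $\sigma_k$ are the eigenvalues of $\bar BL^{-1}\bar B^T$, then for all $j\ge0$,

$$\sum_it_i=\sum_k\frac{\sigma_k}{4^j+\sigma_k}\le\sum_k\frac{\sigma_k}{1+\sigma_k}\le d+1.$$

Let $j_0\ge0$ be the least integer with $4^{j_0}\ge\|\bar B\|_F^2/\gamma$. We proceed through $j=j_0,\dots,0$. At the start of stage $j$ we have a matrix within a factor 8 of $M_j$ whose inverse can be applied at cost $\nu+d^2$. At the first stage this matrix is $L$. By (11), $M_j^{-1}$ can be applied at the same cost.

The numbers $t_i$ are the squared row norms of $C_jM_j^{-1}(F^T,\,C_j^T)$. So $O(\log h)$ solves and the Johnson–Lindenstrauss lemma give estimates with

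$$\max(t_i,1/\nu)\le\hat t_i\le4t_i+2/\nu.$$

Keep row $i$ independently with probability $p_i=\min(1,c_1\hat t_i\log h)$, where $c_1$ is a large constant, and divide each kept row by $\sqrt{p_i}$. By the scalar Chernoff bound, the resulting matrix $C_j'$ has $O((d+1)\log h)$ rows.

Put $M_j'=L+C_j'^TC_j'$. The matrix $M_j^{-1/2}(M_j'-M_j)M_j^{-1/2}$ is a sum of independent terms of mean zero, to which (7) applies with $\beta=v=1/(c_1\log h)$. Hence

$$\tfrac12M_j\preceq M_j'\preceq\tfrac32M_j,$$

and $M_j'$ is within a factor 8 of $M_{j-1}$.

Now apply Theorem 2 to $C_j'$. In $\tilde O(\nu+d^\omega)$ operations it lets us apply $(M_j')^{-1}$ at cost $\nu+d^2$. This solver makes no calls to earlier stages, so the depth of nesting stays bounded. After the last stage, (11) with $M_0'$ applies $M^{-1}$. □

When $R_{ii}>0$, the limit of (13) gives

$$\rho_i\le\frac{\|a_i\|^2\,\|(\mathcal A^{-1})_{11}\|}{R_{ii}},$$

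where $(\mathcal A^{-1})_{11}$ is the leading block of the inverse. Both sides are unchanged by scaling $\mathcal A$, so we may read this bound in the original units. For an inequality that is inactive at the solution, $R_{ii}\to\infty$. If the leading block stays bounded, such rows drop out of $d$ as the solution is approached. In this sense the cost bound benefits from the late ill-conditioning, as the clustering in [17] does.

## 4 Examples and Limitations

Consider a network with $n$ arcs and $r=n^{0.4}$ side constraints, each involving its own group of $n^{0.6}$ arcs. The input has size $O(n)$, while the fully augmented block has on the order of $n^{1.6}$ nonzeros. One solve per side constraint costs $\tilde O(n^{1.4})$. Since we may take $\omega<2.5$, Theorem 4 gives $\tilde O(n)$. The same counts hold for a sparse diagonally dominant Hessian with prescribed averages over $n^{0.4}$ groups of variables.

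The gain is largest for rows of such intermediate length. If every dense row is completely full, then $rn\le\nu$, and removing the term $rn$ gains nothing.

The form of the result cannot be improved substantially without progress on general linear systems. Taking $G=0$, $R=0$ and $B$ square, with $N$ empty, includes every nonsingular $r\times r$ system. A smaller exponent than $\omega$ would therefore speed up dense solvers. Likewise, partial sums turn any sparse square system into one with three nonzeros per row. Allowing three nonzeros in (Q) would give a nearly linear solver for all such systems.

When $G$ is diagonal, exchanging the two blocks of (1) gives Theorem 4 for dense columns in place of dense rows. The theorem does not cover many of both at once.

We report no numerical experiments. The logarithmic factors in the proof are large, and rounding errors have not been analyzed. The bounds concern one linear system, and we make no claim about the best total running time for the optimization problem.

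## 5 Conclusions

For interior point systems with network structure, $r$ arbitrary rows add $\tilde O(r^\omega)$ operations to a solver that is nearly linear in the input size. For equality constraints, the construction supplies a weight matrix that makes the row removal preconditioner uniformly effective. Both results come from making the diagonal weights as singular as possible while controlling one Schur complement.

Theorem 1 holds for every matrix of full column rank, and network structure enters only through Lemmas 2 and 3. Any other class with fast reweighted solves and cheap reduced products inherits the same bounds. It remains to find such classes, and to obtain a version of the procedure that is efficient and stable in floating point arithmetic.
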